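# The Optimal Linear Rate of Distributionally Robust Learning under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized agnostic objective of distributionally robust federated learning when the losses are nonconvex but every mixture of them satisfies the Polyak–Łojasiewicz (PL) condition. With condition number $\kappa$, PL minimization and strongly-convex–strongly-concave minimax optimization each cost $\Theta(\kappa)$ gradient queries per digit of accuracy. For the PL–strongly-concave problem, the known bounds are $\Omega(\kappa)$ and $\tilde O(\kappa^{3/2})$. We show that neither is tight: the optimal linear rate of deterministic first-order methods is $\tilde\Theta(\kappa^{5/4})$ queries per digit. With separate primal and dual condition numbers it is $\tilde\Theta(\kappa_w\kappa_\lambda^{1/4}+\sqrt{\kappa_w\kappa_\lambda})$. Our algorithm updates the mixing parameter periodically and accelerates it in a norm defined by the dissimilarity of the clients' gradients. It attains this rate after an initial cost that does not depend on the target accuracy and that vanishes for bilinear coupling. The matching lower bound already holds for bilinear coupling.

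## 1 Introduction

Agnostic federated learning [16] trains one model against the worst mixture of $N$ client losses. With a concave regularizer $g$ on the mixture, the problem is

$$\min_{w\in\mathbb R^d}\Phi(w),\qquad \Phi(w):=\max_{\lambda\in\Lambda}F(w,\lambda),\qquad F(w,\lambda):=\sum_{i=1}^N\lambda_if_i(w)+g(\lambda), \tag{1}$$

where $\Lambda$ is the probability simplex.

Deng, Kamani and Mahdavi [4] analyze methods for (1) that update $\lambda$ only once every $\tau$ steps. Their global guarantee for nonconvex losses (Theorem 6 there) assumes that $F$ is $L$-smooth, that $F(\cdot,\lambda)$ is $\mu$-PL for every $\lambda$, and that $F(w,\cdot)$ is $\mu$-strongly concave. Their rate is slower than the one known for the average loss, and they interpret the difference as a cost of robustness.

The size of this cost has not been known, even with exact gradients. Let $\kappa=L/\mu$. Minimizing one PL function takes $\Theta(\kappa\log(1/\epsilon))$ queries [11, 21], and so does solving a strongly-convex–strongly-concave problem [22]. For the combination in (1), the best available bound is $\tilde O(\kappa^{3/2})$. It comes from restarting a nonconvex–strongly-concave method [15], and it uses the assumption on the mixtures only to conclude that $\Phi$ is PL. We therefore ask: *What is the fastest possible linear rate for distributionally robust learning when every mixture is PL?*

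Let $\mu_\lambda$ be the strong concavity of $g$, and let $G$ bound the sensitivity of $\nabla_wF$ to $\lambda$. The answer is governed by

$$K:=\frac{G}{\sqrt{L\mu_\lambda}},\qquad \mathcal R:=\kappa\sqrt K+\sqrt\kappa\,K .$$

When $G=L$ we have $K=\sqrt{\kappa_\lambda}$, where $\kappa_\lambda=L/\mu_\lambda$. In the parametrization of [4], $K=\sqrt\kappa$ and $\mathcal R=\Theta(\kappa^{5/4})$.

**Contributions.**

- We give an algorithm that uses $\tilde O(\mathcal R\log(1/\epsilon))$ queries, plus a term independent of $\epsilon$ (Theorem 1). This improves the rate $\kappa K$ by a factor of $\min\{\sqrt\kappa,\sqrt K\}$, up to logarithms. For $K\ge\kappa$ it matches the optimal rate for *strongly convex* losses, although acceleration is impossible for a single PL function.
- We prove that every deterministic first-order method needs $\Omega(\mathcal R\log(1/\epsilon))$ queries, for all $\kappa,K\ge1$ (Theorem 2). Robustness therefore costs a factor of $\kappa^{1/4}$ in the setting of [4].
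- The lower bound also applies to two-sided PL problems [19]. To our knowledge, it is the first to show that they are polynomially harder than strongly-convex–strongly-concave problems.

| Problem class ($G=L$, $\mu_\lambda=\mu$) | Queries per digit of accuracy |
|---|---|
| PL minimization [11, 21] | $\Theta(\kappa)$ |
| Strongly-convex–strongly-concave [22] | $\Theta(\kappa)$ |
| PL–strongly-concave, previously | between $\Omega(\kappa)$ and $\tilde O(\kappa^{3/2})$ |
| PL–strongly-concave, this paper | $\tilde\Theta(\kappa^{5/4})$ |

## 2 Related Work

**Distributionally robust federated learning.** After [16, 4], accelerated methods for convex losses were given by Lan and Zhang [13] and by Yu et al. [20]. For general nonconvex losses, [7, 1] give stationarity guarantees. These works do not address global rates under the PL condition.

**Optimization under the PL condition.** Gradient descent converges linearly on PL functions [11], and Yue, Fang and Lin [21] proved that its dependence on $\kappa$ is optimal. For two-sided PL problems, Yang, Kiyavash and He [19] obtained $O(\kappa^3\log(1/\epsilon))$, and Chen, Yao and Luo [3] obtained $\tilde O(\kappa^2)$.

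**Smooth minimax optimization.** Strongly-convex–strongly-concave problems have complexity $\tilde\Theta(\sqrt{\kappa_w\kappa_\lambda})$ [15, 8, 22]. The lower bounds for nonconvex–strongly-concave problems [14, 23] insert paths of dual variables into a nonconvex zero-chain [2]. We borrow this device, but their instances are not designed to be PL for each fixed dual variable, which is the main difficulty here. Pan and Li [17] prove lower bounds when only the maximizing variable satisfies a PL condition.

**Algorithmic tools.** Our outer loop is Güler's accelerated proximal point method [6], applied to the dual. Preconditioning a dual problem with the coupling operator is familiar from decentralized optimization [18]. Calling an expensive operator less often than a cheap one is the idea of gradient sliding [12].

## 3 Accelerated Periodic Reweighting

The server knows $g$ and the constants defined in Section 4, and its own computation is free. A *query* at $(w,\lambda)$ returns the mixture gradient $\nabla_wF(w,\lambda)$ and the loss vector $\mathbf f(w)=(f_i(w))_{i\le N}$. This is the standard first-order oracle for (1). It corresponds to one round in which gradients are aggregated and losses are reported. A local gradient step by one client also counts as a query, made at a vertex of $\Lambda$.

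We write $|\cdot|$ for the Euclidean norm. A vector $u\in\mathbb R^N$ is *balanced* if its entries sum to zero. Define

$$J_wu:=\sum_iu_i\nabla f_i(w),\qquad \lambda_w:=\arg\max_{\lambda\in\Lambda}F(w,\lambda),\qquad \Delta(w):=\frac{|\nabla_wF(w,\lambda_w)|^2}{2\mu}.$$

The quantity $\Delta(w)$ is computable with two queries, and Lemma 1 shows that it bounds the error of $w$.

### 3.1 The proposed algorithm

The method runs in epochs. An epoch starts from an *anchor* $w_0$ with $\Delta:=\Delta(w_0)>0$ and sets

$$r=25\sqrt{\Delta/\mu},\qquad \omega=\min\Big\{K^2,\;1+\frac{\delta^2r^2}{L\mu_\lambda}\Big\},\qquad \tau=\big\lfloor\min\{\kappa,K/\sqrt\omega\}\big\rfloor,$$

$$n=\lceil13\sqrt{\tau\omega}\rceil,\quad S=\lceil\log_2(100\kappa^2K^4)\rceil,\quad I=\lceil\ln(10\kappa(200n)^22^S)\rceil,\quad \nu=\frac{e^{-I}\Delta}{50\kappa}.$$

Differences of mixtures are measured in the *anchor norm*

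$$\|u\|^2:=8\tau\Big(\frac{|J_{w_0}u|^2}{L}+\omega\mu_\lambda|u|^2\Big). \tag{2}$$

Two mixtures are thus far apart when their gradients at the anchor disagree. For a center $c$ in the affine hull of $\Lambda$, let $F_c(w,\lambda):=F(w,\lambda)-\frac12\|\lambda-c\|^2$.

> **Algorithm 1: one epoch of Accelerated Periodic Reweighting (APR)**
>
> 1. Set $\lambda\leftarrow\lambda_{w_0}$.
> 2. Repeat the following stage $S$ times.
>    - Set $\lambda^0=z^0=\lambda$.
>    - For $j=1,\dots,3n$, with $\theta_j=2/(n+j)$:
>      - $c^j=(1-\theta_j)\lambda^{j-1}+\theta_jz^{j-1}$;
>      - $(w,\lambda^j)=\mathrm{Descent}(c^j)$;
>      - $z^j=z^{j-1}+(\lambda^j-c^j)/\theta_j$.
>    - Set $\lambda\leftarrow\lambda^{3n}$.
> 3. Return the last $w$ as the next anchor.
>
> **Descent$(c)$**
>
> 1. Set $w\leftarrow w_0$.
> 2. Repeat the following period $I\lceil4\kappa/\tau\rceil$ times.
>    - *Reweight:* find $\lambda\in\Lambda$ that maximizes $F_c(w,\cdot)$ to within $\nu$.
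>    - Take $\tau$ steps $w\leftarrow w-\nabla_wF(w,\lambda)/L$.
> 3. Reweight once more and return $(w,\lambda)$.

**Periodic reweighting.** Near a solution, $\omega=O(1)$. A reweighting then costs $\tilde O(K)$ queries, while a gradient step costs one. The proximal term weakens the coupling enough that a mixture stays useful for $\tau$ steps. One call to Descent therefore costs $\tilde O(\kappa+\kappa K/\tau)$.

**Momentum on the mixture.** A larger $\tau$ also shortens each proximal step. With momentum, $\tilde O(\sqrt\tau)$ calls suffice to halve the error. Balancing the two effects gives $\tau\approx\min\{\kappa,K\}$ and total cost $\tilde O(\mathcal R)$. Models are never averaged or extrapolated.

## 4 Convergence Analysis

**Technical challenge.** The PL condition does not permit acceleration in $w$. The dual function is concave, but its Euclidean condition number can be $\kappa K^2$ and each of its gradients requires solving a PL problem. Accelerating it directly costs $\tilde O(\kappa^{3/2}K)$. The useful fact is that smoothness in $w$ forces the dual to be strongly curved in the directions where the coupling is strong. The norm (2) captures this curvature.

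**Definition 1 (Dissimilarity).** The losses have gradient dissimilarity $G$ and curvature dissimilarity $\delta$ if, for all $w,w'$ and all balanced $u$,

$$|J_wu|\le G|u|,\qquad |(J_w-J_{w'})u|\le\delta\,|w-w'|\,|u|.$$

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth, and the losses have gradient dissimilarity $G$.

**Assumption 2 (PL condition).** For each $\lambda\in\Lambda$, the value $\psi(\lambda):=\inf_wF(w,\lambda)$ is finite, and $|\nabla_wF(w,\lambda)|^2\ge2\mu(F(w,\lambda)-\psi(\lambda))$ for all $w$.

**Assumption 3 (Regularizer).** The function $g$ is continuous and $\mu_\lambda$-strongly concave on $\Lambda$.

We take $\kappa\ge1$ and $K\ge1$, enlarging $G$ if necessary. A finite $\delta$ is not an extra assumption, because $\delta=\sqrt N L$ always works. The case $\delta=0$ is bilinear coupling, in which the losses differ by affine functions. Write $\Phi^*=\min\Phi$.

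### 4.1 Upper bound

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\Delta_0=\Delta(w_{\rm init})$, $\rho=\delta^2\Delta_0/(L\mu\mu_\lambda)$ and $0<\epsilon\le\Delta_0/2$. Repeated epochs of Algorithm 1 return $\hat w$ with $\Phi(\hat w)-\Phi^*\le\epsilon$ after*

$$O\Big(\log^3(2\kappa K)\Big[\mathcal R\log\frac{\Delta_0}{\epsilon}+\min\big\{\kappa K\log(1+\rho),\ \kappa\sqrt K\rho^{1/4}\big\}\Big]\Big)$$

*queries. Moreover, $\Delta_0\le34\kappa^3K^4(\Phi(w_{\rm init})-\Phi^*)$.*

The proof is in Appendix A. The second term in brackets does not depend on $\epsilon$, and it is zero for bilinear coupling. The coefficient of $\log(1/\epsilon)$ does not depend on $N$, $d$ or $\delta$.

### 4.2 Lower bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix $L,\mu,G,\mu_\lambda$ with $\kappa,K\ge1$, and a deterministic algorithm that makes $T\ge1$ queries at arbitrary points. For suitable $N$ and $d$, there is an instance satisfying Assumptions 1–3, with $\delta=0$ and $g(\lambda)=-\frac{\mu_\lambda}2|\lambda-\mathbf 1/N|^2$, on which the output satisfies*

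$$\Phi(\hat w)-\Phi^*\ \ge\ e^{-5-CT/\mathcal R}\,\big(\Phi(0)-\Phi^*\big)>0 .$$

The proof is in Appendix B. As in other dimension-free lower bounds, $N$ and $d$ grow with $T$.

**Corollary 1.** *If $G=L$ and $\mu_\lambda=\mu$, the best dimension-free coefficient of $\log(1/\epsilon)$ in the deterministic query complexity of (1) lies between $\Omega(\kappa^{5/4})$ and $O(\kappa^{5/4}\log^3(2\kappa))$.*

The hard function is PL in the primal variable for every real dual vector. Omitting the embedding into the simplex therefore gives the same lower bound for unconstrained PL–strongly-concave problems. Strong concavity implies the PL condition, so the bound holds for two-sided PL problems too.

## 5 Conclusion

We have determined the optimal linear rate for distributionally robust learning with PL mixtures, up to a factor of $\log^3(2\kappa K)$. Updating the mixture infrequently is part of how this rate is attained.

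The results concern exact gradients and an unconstrained model. The lower bound is for deterministic methods, and it counts gradient queries, so it does not bound communication when local computation is free. We do not know whether the initial cost in Theorem 1 is necessary when $\delta>0$.

## Appendix A. Proof of the Upper Bound (Theorem 1)

### A.1 Preliminary

We use three standard facts about an $L$-smooth, $\mu$-PL function $h$ with infimum $h^*$ [11].

- For every $w$, $|\nabla h(w)|^2\le2L(h(w)-h^*)$.
- A gradient step of size $1/L$ multiplies $h-h^*$ by at most $1-1/\kappa$.
- Some minimizer lies within distance $\sqrt{2(h(w)-h^*)/\mu}$ of $w$.

The function $\psi$ is upper semicontinuous and $\mu_\lambda$-strongly concave, so it has a unique maximizer $\lambda^*$. Put $\psi^*=\psi(\lambda^*)$ and $\mathcal G(\lambda)=\psi^*-\psi(\lambda)$. Then $\mathcal G(\lambda)\ge\frac{\mu_\lambda}2|\lambda-\lambda^*|^2$. Weak duality gives $\Phi\ge\psi^*$.

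### A.2 Overview of the proof

Lemma 1 converts dual accuracy into primal accuracy. Lemma 2 shows that, in the anchor norm, the coupling is weak and the dual gap grows quadratically. The first property lets Descent compute a proximal point of $\psi$ (Lemmas 3 and 4). The second lets each stage halve the dual gap (Lemma 5).

### A.3 Proof of technical lemmas

**Lemma 1 (Certificate).** *For all $w$ and all $\lambda\in\Lambda$,*

$$\Phi(w)-\psi(\lambda_w)\le\Delta(w)\le17\kappa^2K^4\Big(\mathcal G(\lambda)+\frac{|\nabla_wF(w,\lambda)|^2}{\mu}\Big).$$

*In particular, every minimizer $w^*$ of $F(\cdot,\lambda^*)$ satisfies $\Phi(w^*)=\psi^*=\Phi^*$.*

*Proof.* The first inequality is Assumption 2 at $\lambda_w$. For the second, put $a=|\nabla_wF(w,\lambda)|^2/\mu$ and $X=\Phi(w)-F(w,\lambda)$. Strong concavity gives $G^2|\lambda_w-\lambda|^2/\mu\le2\kappa K^2X$.

Let $t=1/(4\kappa K^2)$ and $\lambda'=\lambda+t(\lambda_w-\lambda)$. By Assumption 2 and concavity,

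$$\psi^*\ge F(w,\lambda')-\frac{|\nabla_wF(w,\lambda')|^2}{2\mu}\ge\psi(\lambda)+tX-a-2\kappa K^2t^2X .$$

Hence $X\le8\kappa K^2(\mathcal G(\lambda)+a)$. Since $\Delta(w)\le a+2\kappa K^2X$, the second inequality follows. At $(w^*,\lambda^*)$ it gives $\Delta(w^*)=0$, so $\Phi(w^*)\le\psi^*$. ∎

From now on we fix an epoch. Let $\mathcal B$ be the closed ball of radius $r$ around $w_0$.

**Lemma 2 (Anchor norm).**

*(a) For $w,w'\in\mathcal B$ and balanced $u$, $\ \langle u,\mathbf f(w)-\mathbf f(w')\rangle\le\sqrt{L/(4\tau)}\,\|u\|\,|w-w'|$.*

*(b) For $\lambda\in\Lambda$, $\ \|\lambda-\lambda^*\|^2\le80\tau\omega\,\mathcal G(\lambda)$.*

*Proof.* Whenever $|v-v'|\le r$,

$$|J_vu|^2\le2|J_{v'}u|^2+2L\omega\mu_\lambda|u|^2. \tag{3}$$

Indeed, if $\omega=K^2$ then $L\omega\mu_\lambda=G^2$, and otherwise $L\omega\mu_\lambda\ge\delta^2r^2$. Taking $v'=w_0$ gives $|J_vu|^2\le\frac L{4\tau}\|u\|^2$ on $\mathcal B$. Integrating along a segment proves (a).

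By Lemma 1, $F(w_0,\lambda^*)-\psi^*\le\Delta$. So $\mathcal B$ contains a minimizer $w^*$ of $F(\cdot,\lambda^*)$. Put $u=\lambda-\lambda^*$. Then $\nabla_wF(w^*,\lambda)=J_{w^*}u$ and $F(w^*,\lambda)\le\Phi(w^*)=\psi^*$. Smoothness gives $|J_{w^*}u|^2\le2L\,\mathcal G(\lambda)$. Applying (3) with $v=w_0$ and $v'=w^*$,

$$\|u\|^2\le8\tau\big(4\mathcal G(\lambda)+3\omega\mu_\lambda|u|^2\big)\le8\tau(4+6\omega)\,\mathcal G(\lambda).$$

This proves (b). ∎

For a center $c$, define

$$\Phi_c(w)=\max_{\lambda\in\Lambda}F_c(w,\lambda),\qquad \psi_c=\max_{\lambda\in\Lambda}\big\{\psi(\lambda)-\tfrac12\|\lambda-c\|^2\big\},$$

and call the maximizers $b_w$ and $p(c)$. We say that $c$ is *admissible* if $\psi_c\ge\psi^*-3\Delta$. Put $\eta^2=10e^{-I}\Delta$. The choice of $I$ gives

$$\eta^2\le\frac{2^{-S}\Delta}{\kappa(200n)^2}. \tag{4}$$

**Lemma 3 (Periodic descent).** *If $c$ is admissible, all iterates of $\mathrm{Descent}(c)$ lie in $\mathcal B$. Its output satisfies*

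$$\|\lambda-p(c)\|\le\eta,\qquad F(w,p(c))-\psi(p(c))\le\eta^2/2 .$$

*Proof.* Let $\gamma(w)=\Phi_c(w)-\psi_c$. Then $\gamma\ge0$ and $\gamma(w_0)\le4\Delta$. Join consecutive iterates by segments, and follow this path until it first reaches the boundary of $\mathcal B$, if it ever does.

*One period.* Consider a period that starts at $v$ with mixture $\lambda$. Let $w$ be a point on the path during this period, and put $P=F(v,\lambda)-F(w,\lambda)$. A full or partial gradient step of length $\ell$ decreases $F(\cdot,\lambda)$ by at least $L\ell^2/2$. By Cauchy–Schwarz,

$$Z^2:=\frac L{4\tau}|w-v|^2\le P/2 .$$

The function $F_c(v,\cdot)$ is $1$-strongly concave in the anchor norm, so $\|\lambda-b_v\|\le\sqrt{2\nu}$. Take any $\lambda'\in\Lambda$ and put $a=\|\lambda'-b_v\|$. Lemma 2(a) gives

$$F_c(w,\lambda')-F_c(w,\lambda)\le\nu-\tfrac12a^2+(a+\sqrt{2\nu})Z\le2\nu+Z^2 .$$

Maximizing over $\lambda'$ yields

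$$\gamma(w)\le\gamma(v)-P/2+2\nu. \tag{5}$$

At the end of a full period, the PL condition and $\tau\le\kappa$ give

$$P\ge\frac\tau{2\kappa}\big(F(v,\lambda)-\psi(\lambda)\big)\ge\frac\tau{2\kappa}\big(\gamma(v)-\nu\big).$$

Consequently $\gamma(w)\le(1-\frac\tau{4\kappa})\gamma(v)+3\nu$.

*Path length.* Divide the periods into groups of $m=\lceil4\kappa/\tau\rceil$, and note that $m\tau\le5\kappa$. After $i\le I$ complete groups,

$$\gamma\le4e^{-i}\Delta+12\kappa\nu\le4.24\,e^{-i}\Delta .$$

By (5) and $\gamma\ge0$, the decreases $P$ in the next group, complete or not, sum to at most $8.48e^{-i}\Delta+4m\nu\le9e^{-i}\Delta$. By Cauchy–Schwarz, the path length in that group is at most

$$\big(5\kappa\cdot(2/L)\cdot9e^{-i}\Delta\big)^{1/2}=\sqrt{90e^{-i}\Delta/\mu}.$$

These lengths sum to less than $25\sqrt{\Delta/\mu}=r$. The path therefore never reaches the boundary.

*Output.* The final $w$ has $\gamma(w)\le4.24e^{-I}\Delta$. With $p=p(c)$, strong concavity gives

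$$\gamma(w)\ge\tfrac12\|b_w-p\|^2+F(w,p)-\psi(p).$$

This proves the second bound. It also gives $\|\lambda-p\|\le\sqrt{2\gamma(w)}+\sqrt{2\nu}\le\eta$. ∎

**Lemma 4 (Cost).** *For admissible $c$, $\mathrm{Descent}(c)$ can be implemented with $O\big(I^2\kappa K/(\tau\sqrt\omega)\big)$ queries.*

*Proof.* We first bound the distance from $c$ to $b_w$. At the anchor, $\frac12\|b_{w_0}-c\|^2\le\Phi(w_0)-\psi_c\le4\Delta$. For $w\in\mathcal B$, strong concavity gives

$$\|b_w-b_{w_0}\|^2\le\langle b_w-b_{w_0},\mathbf f(w)-\mathbf f(w_0)\rangle .$$

Together with Lemma 2(a), this yields $\|b_w-c\|\le16\sqrt{\kappa\Delta}$.

To reweight, query $\mathbf f(w)$ and run the accelerated proximal gradient method on the affine hull of $\Lambda$, starting at $c$. The smooth part is $\frac12\|\lambda-c\|^2$, and the server knows the remaining part. The Euclidean Hessian of the smooth part lies between $a=8\tau\omega\mu_\lambda$ and $\bar a=2aK^2/\omega$.

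From any starting point $y$, the error in value after $t$ iterations with gradient errors $\varepsilon_i$ is at most

$$\frac{2\bar a}{(t+1)^2}\Big(|y-b_w|+\frac2{\bar a}\sum_{i\le t}i|\varepsilon_i|\Big)^2 \tag{6}$$

(see [5] and [9, Proposition 2]). With exact gradients and $t=\lceil4K/\sqrt\omega\rceil$, this is at most $\frac14\|y-b_w\|^2$. So each restart halves the squared anchor distance to $b_w$. After $O(\log(\kappa\Delta/\nu))=O(I)$ restarts, the error is at most $\nu/2$.

Each gradient needs one product $v=J_{w_0}u$ and one product $J_{w_0}^\top v$. The first is obtained exactly from queries at the mixtures $\mathbf 1/N$ and $\mathbf 1/N+su$, for small $s>0$. The second is approximated by $(\mathbf f(w_0+sv)-\mathbf f(w_0))/s$, with error at most $Ls|v|^2/2$ per coordinate. Shrinking $s$ costs no queries. By (6), we can choose it so that the final error is at most $\nu$.

A period thus costs $O(\tau+IK/\sqrt\omega)=O(IK/\sqrt\omega)$ queries, and there are $O(I\kappa/\tau)$ periods. ∎

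**Lemma 5 (One stage).** *Let $2^{-S}\Delta\le D\le\Delta$. Suppose a stage starts at $\lambda^0$, and some $p^0\in\Lambda$ satisfies $\|\lambda^0-p^0\|\le\eta$ and $\mathcal G(p^0)\le D$. Then all centers of the stage are admissible, and $\mathcal G(p(c^{3n}))\le D/2$.*

*Proof.* Put $p^j=p(c^j)$, $\theta_0=2/n$ and

$$V_j=\big(2\mathcal G(p^j)/\theta_j^2+\|z^j-\lambda^*\|^2\big)^{1/2}.$$

Since $80\tau\omega\le n^2/2$, Lemma 2(b) gives $V_0\le n\sqrt D+\eta$. We prove by induction that $c^j$ is admissible and that

$$V_j\le V_{j-1}+3\eta/\theta_j .$$

As long as this holds, $V_j\le n\sqrt D+19n^2\eta\le1.1\,n\sqrt D$, by (4).

Write $\theta=\theta_j$ and $q=(1-\theta)p^{j-1}+\theta\lambda^*$. Then $\mathcal G(q)\le(1-\theta)\mathcal G(p^{j-1})$, and

$$c^j-q=\theta(z^{j-1}-\lambda^*)+(1-\theta)(\lambda^{j-1}-p^{j-1}).$$

Using $(1-\theta)/\theta^2\le1/\theta_{j-1}^2$, we get

$$\big(2\mathcal G(q)+\|c^j-q\|^2\big)^{1/2}\le\theta V_{j-1}+\eta\le2.3\sqrt D . \tag{7}$$

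Thus $\psi^*-\psi_{c^j}\le\mathcal G(q)+\frac12\|q-c^j\|^2\le3\Delta$. The center is admissible, and Lemma 3 gives $\|\lambda^j-p^j\|\le\eta$.

The point $p^j$ minimizes the $1$-strongly convex function $\mathcal G+\frac12\|\cdot-c^j\|^2$. Therefore

$$2\mathcal G(p^j)+\|p^j-q\|^2\le2\mathcal G(q)+\|c^j-q\|^2 .$$

By the update of $z^j$, the vector $p^j-q$ is within $2\eta$ of $\theta(z^j-\lambda^*)$. With (7), this gives $\theta V_j\le\theta V_{j-1}+3\eta$ and completes the induction.

Finally $\theta_{3n}=1/(2n)$, so $\mathcal G(p^{3n})\le\frac12(0.55)^2D\le D/2$. ∎

### A.4 Proof of Theorem 1

By Lemma 1, $\mathcal G(\lambda_{w_0})\le\Delta$. Apply Lemmas 3 and 5 to the $S$ stages in turn. The last proximal point $p$ satisfies $\mathcal G(p)\le2^{-S}\Delta$. By Lemma 3, smoothness and (4), the returned model satisfies

$$|\nabla_wF(w,p)|^2/\mu\le\kappa\eta^2\le2^{-S}\Delta .$$

Lemma 1 now gives $\Delta(w)\le34\kappa^2K^42^{-S}\Delta\le\Delta/2$. So $\lceil\log_2(\Delta_0/\epsilon)\rceil$ epochs suffice.

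An epoch calls Descent $3nS$ times, and $S,I=O(\log(2\kappa K))$. By Lemma 4, it costs

$$O\Big(\frac{\kappa K}{\sqrt\tau}\log^3(2\kappa K)\Big)=O\Big(\big(\kappa\sqrt K\,\omega^{1/4}+\sqrt\kappa K\big)\log^3(2\kappa K)\Big).$$

In epoch $i=0,1,\dots$ we have $\omega\le\min\{K^2,1+625\rho2^{-i}\}$. If $\rho2^{-i}<1$, then $\omega=O(1)$ and the epoch costs $O(\mathcal R\log^3(2\kappa K))$. There are $O(\log(1+\rho))$ other epochs. Over those, the sum of $\omega^{1/4}$ is both $O(\sqrt K\log(1+\rho))$ and $O(\rho^{1/4})$. This proves the query bound.

For the last claim, apply Lemma 1 with $\lambda=\lambda^*$ and use $|\nabla_wF(w,\lambda^*)|^2\le2L(\Phi(w)-\Phi^*)$. ∎

## Appendix B. Proof of the Lower Bound (Theorem 2)

Notation introduced here is local to this appendix, and $C$ denotes absolute constants.

### B.1 Overview of the proof

We construct a function $h(x)+\langle y,Ax\rangle$ with two integer parameters, $k\approx K$ and $W\approx\kappa/K$. It consists of a chain of blocks, each containing $W$ sites.

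A first-order method must visit the sites in order and spends $k$ queries on each. A block therefore costs about $\kappa$ queries. The solution of the minimax problem decays by a constant factor only every $\sqrt k$ blocks, which gives the rate $\kappa\sqrt K$.

The order is enforced by nonconvex gates, and we must show that no choice of $y$ makes the gradient small while a gate is closed. Each site carries a direction in the kernel of $A$, along which $y$ cannot cancel the gradient. If the gradient on a site is small, its variables must be large enough to open the next gate.

### B.2 Gates and hubs

**Lemma 6 (Gate).** *There is a function $\Gamma(p,z,Y)\ge0$ of two scalars $p,z$ and a vector $Y$ with the following properties, in every dimension of $Y$.*

1. *$\nabla\Gamma$ is $C$-Lipschitz, $|\partial_p^2\Gamma|\le1/6$ away from the origin, and $\Gamma\le p^2/12$.*
2. *At every point, $\nabla_Y\Gamma=\vartheta Y$ for a scalar $\vartheta$ with $|\vartheta|\le1/2$.*
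3. *$\partial_z\Gamma(p,0,0)=p$.*
4. *$\Gamma$ vanishes near every point with $|Y|>|p|/25$.*

*Proof.* Fix a smooth $\chi_1\ge0$ supported in $[-1,1]$ with $\chi_1'(0)=1$. Fix a smooth $\chi_2\ge0$ with $\chi_2(0)=1$ that vanishes on $[1,\infty)$. Set $\Gamma(0,z,Y)=0$, and for $p\neq0$ set

$$\Gamma(p,z,Y)=c\,p^2\,\chi_1\Big(\frac z{cp}\Big)\,\chi_2\Big(\frac{625|Y|^2}{p^2}\Big).$$

Properties 3 and 4 are immediate. The function vanishes near every nonzero point with $p=0$, so it is smooth away from the origin. It is homogeneous of degree two and depends on $Y$ only through $|Y|^2$. Its Hessian is therefore bounded independently of the dimension, and its gradient extends continuously to the origin.

Each of $\Gamma/p^2$, $\partial_p^2\Gamma$ and $\vartheta$ equals $c$ times a bounded function of the two arguments of $\chi_1,\chi_2$, and that function does not depend on $c$. A small absolute constant $c>0$ gives the remaining claims. ∎

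Fix positive weights $\alpha_1,\dots,\alpha_n$ with $\sum_t\alpha_t^2\le3$. The *hub* with input $s$, ports $z_1,\dots,z_n$ and triggers $Y_2,\dots,Y_n$ is

$$H(s,z,Y)=\max_{\phi\in\mathbb R}\Big\{\phi\Big(s-\sum_t\alpha_tz_t\Big)-\frac{\phi^2}2+\sum_{t\ge2}\Gamma(\alpha_t\phi,z_t,Y_t)\Big\}.$$

By Lemma 6, the maximand is $\frac12$-strongly concave in $\phi$. We call its maximizer the *tension*. Port $t$ is *open* if $t=1$ or $|Y_t|>\alpha_t|\phi|/25$. The *excess* of the hub is $H-\frac12(s-\sum_t\alpha_tz_t)^2$.

**Lemma 7 (Hub).**

1. *$H$ and its excess are $C$-smooth, and the excess lies in $[0,\phi^2/4]$.*
2. *$\partial_sH=\phi$, and $\nabla_{Y_t}H=\vartheta_tY_t$ with $|\vartheta_t|\le1/2$.*
3. *If port $t$ is open, then $\partial_{z_t}H=-\alpha_t\phi$. If all ports are open, the excess is zero.*
4. *If $t\ge2$, $z_t=0$ and $Y_t=0$, then $\partial_{z_t}H=0$. Also $H(0)=0$ and $\nabla H(0)=0$.*

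*Proof.* The maximand is jointly $C$-smooth because $\sum\alpha_t^2\le3$. By strong concavity, the tension is a $C$-Lipschitz function of $(s,z,Y)$. The gradient of $H$ is the partial gradient of the maximand at the tension. With Lemma 6, this gives smoothness and the derivative formulas.

Since $\Gamma\ge0$, the excess is nonnegative. It is at most $\sum_t\Gamma(\alpha_t\phi,z_t,Y_t)$, evaluated at the tension. This sum is at most $\phi^2/4$ and vanishes when all ports are open. At the origin the maximand is at most $-\phi^2/4$, so the tension is zero. ∎

### B.3 The hard function

Fix integers $k,W,J\ge1$. The vector $x$ has coordinates $s_0,\dots,s_J$. For each *site* $(j,t)\in[J]\times[W]$, it also has coordinates

$$u_0,\dots,u_{k+1},\qquad \xi_{l,i}\quad(0\le l\le k,\ 1\le i\le k).$$

We suppress the site index. Block $j$ consists of the sites $(j,1),\dots,(j,W)$.

**Delay hubs.** Each site has one delay hub for each $l=0,\dots,k$. Its input is $u_l/\sqrt k$, its ports are $\xi_{l,1},\dots,\xi_{l,k}$, and all weights are $1/\sqrt k$. The trigger of port $i\ge2$ is $\xi_{l,i-1}$.

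**Main hubs.** Block $j$ has one main hub, with input $s_{j-1}$ and $W+1$ ports. Port $t\le W$ is the coordinate $u_0$ of site $(j,t)$, and port $W+1$ is $s_j$. The trigger of port $t+1$ is the following vector of coordinates of site $(j,t)$:

$$Y_{t+1}=(\xi_{0,k},\dots,\xi_{k,k},u_{k+1}).$$

The weights are $\alpha_t=\max\{W^{-1/2},2^{t-W-1}\}$. They satisfy

$$\alpha_{W+1}=1,\qquad\alpha_{t+1}\le2\alpha_t,\qquad\sum_{t\le W}\alpha_t^2\le4/3 .$$

**The function.** Define

$$h(x)=\sum_{\text{hubs}}H+\frac1{2k}\sum_{j=0}^Js_j^2+\frac12\sum_{\text{sites}}\Big(u_{k+1}^2+\sum_{l,i}\xi_{l,i}^2\Big).$$

Each coordinate occurs at most twice as an argument of a hub. So $h$ is $L_0$-smooth for an absolute constant $L_0$, which we take to be at least $4$.

Let $E_{\rm d}$ and $E_{\rm m}$ be the total excess of the delay hubs and the main hubs, and let $E=E_{\rm d}+E_{\rm m}$. Then $h=Q+E$, where $Q$ is a quadratic form.

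**The coupling.** Let $v=(v_0,\dots,v_{k+1})=(1,k^{-1/2},\dots,k^{-1/2},1)$. For each site, the matrix $A$ has the rows

$$(Ax)_l=\frac1{\sqrt k}\Big(\frac{u_l}{v_l}-\frac{u_{l+1}}{v_{l+1}}\Big),\qquad l=0,\dots,k .$$

Each row and column has at most two nonzero entries, each of size at most one. So $A$ has operator norm at most $2$. The vector $v$, placed on the $u$-coordinates of any one site, lies in the kernel of $A$.

### B.4 Proof of technical lemmas

**Lemma 8 (PL for every dual vector).** *There is an absolute constant $C_0\ge1$ such that, for all $y$ and $\sigma$, the function*

$$h_y(x)=h(x)-\sigma s_0+\langle y,Ax\rangle$$

*is PL with constant $1/(C_0kW)$. Moreover, $E(x)=0$ whenever $\nabla h_y(x)=0$.*

*Proof.* Fix $x$ and write $\mathbf g=\nabla h_y(x)$. We bound both excesses by $|\mathbf g|^2$ and then compare $h$ with $Q$.

*Delay hubs.* Consider delay hub $l$ of some site, with tension $\phi$. Put $\pi_l=\phi/\sqrt k$, which is the derivative of the hub in $u_l$. Let $\mathbf g_l$ be the part of $\mathbf g$ on $\xi_{l,1},\dots,\xi_{l,k}$. Each $\xi_{l,i}$ belongs to exactly one trigger. So, if port $i$ is open,

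$$\mathbf g_{l,i}=(1+\vartheta)\,\xi_{l,i}-\pi_l,\qquad|\vartheta|\le1/2 .$$

Suppose $|\mathbf g_l|<|\pi_l|/2$. Then an open port $i$ has $|\xi_{l,i}|>|\pi_l|/3$, which opens port $i+1$. By induction all ports are open, the excess is zero, and $|\xi_{l,k}|>|\pi_l|/3$. If instead $|\mathbf g_l|\ge|\pi_l|/2$, the excess is at most $k\pi_l^2/4\le k|\mathbf g_l|^2$. Combining the cases and summing over hubs,

$$|\pi_l|\le2|\mathbf g_l|+3|\xi_{l,k}|,\qquad E_{\rm d}\le k|\mathbf g|^2. \tag{8}$$

*Main hubs.* Now let $\phi$ be the tension of main hub $j$, and let $\mathbf g^{(j)}$ be the part of $\mathbf g$ on the sites of block $j$. Suppose port $t\le W$ is open. Let $\mathbf g_u$ be the part of $\mathbf g$ on the $u$-coordinates of site $(j,t)$. Since $Av=0$, the dual vector drops out of $\langle v,\mathbf g_u\rangle$:

$$\langle v,\mathbf g_u\rangle=-\alpha_t\phi+\sum_{l=0}^kv_l\pi_l+(1+\vartheta)u_{k+1}.$$

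Using (8), $|v|^2=3$ and Cauchy–Schwarz,

$$\alpha_t|\phi|\le\sqrt3\,|\mathbf g_u|+2\sqrt2\Big(\sum_l|\mathbf g_l|^2\Big)^{1/2}+3\sqrt3\,|Y_{t+1}|\le4|\mathbf g^{(j)}|+6|Y_{t+1}| .$$

Suppose $|\mathbf g^{(j)}|<|\phi|/(8\sqrt W)$. Then $|Y_{t+1}|>\alpha_t|\phi|/12\ge\alpha_{t+1}|\phi|/24$, so port $t+1$ is open. By induction all ports are open and the excess is zero. Otherwise the excess is at most $\phi^2/4\le16W|\mathbf g^{(j)}|^2$. Summing over blocks,

$$E_{\rm m}\le16W|\mathbf g|^2. \tag{9}$$

Inequalities (8) and (9) prove the last claim of the lemma.

*Comparison with $Q$.* Define the norm $|x|_\circ^2=|\xi|^2+(|s|^2+|u|^2)/k$. Its dual norm satisfies $|\cdot|_*^2\le k|\cdot|^2$. For each delay hub,

$$\frac{u_l^2}k+\sum_i\xi_{l,i}^2\le\frac2k\Big(u_l-\sum_i\xi_{l,i}\Big)^2+3\sum_i\xi_{l,i}^2 .$$

It follows that $Q(x)\ge|x|_\circ^2/6$. Thus $h_y-E$ is $\frac13$-strongly convex in $|\cdot|_\circ$. Since $E\ge0$,

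$$h_y(x)-\inf h_y\le E(x)+\tfrac32|\mathbf g-\nabla E(x)|_*^2 .$$

The squared gradient norm of a nonnegative $C$-smooth function is at most $2C$ times its value. Applied to $E_{\rm m}$, this gives $|\nabla E_{\rm m}|_*^2\le CkE_{\rm m}$. The delay hubs use disjoint coordinates, and each excess is a $C$-smooth function of $(u_l/\sqrt k,\xi_{l,\cdot})$. For them we get the stronger bound $|\nabla E_{\rm d}|_*^2\le CE_{\rm d}$. By (8) and (9),

$$h_y(x)-\inf h_y\le C\big(k|\mathbf g|^2+E_{\rm d}+kE_{\rm m}\big)\le CkW|\mathbf g|^2 .\qquad∎$$

Next we assign a *level* to each coordinate. The coordinate $s_j$ has level $1+jWk$. For site $(j,t)$, put $\ell=1+((j-1)W+t-1)k$. Then $u_l$ and row $l$ of $A$ have level $\ell+l$, and $\xi_{l,i}$ has level $\ell+l+i$. Each coordinate of $y$ has the level of its row.

**Lemma 9 (Zero-chain).** *Let $n\ge1$. If $x$ and $y$ vanish at all levels $\ge n$, then $\nabla h_y(x)$ and $Ax$ vanish at all levels $\ge n+1$.*

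*Proof.* A row of $A$ involves only coordinates of its own level or higher. This proves the claim for $Ax$.

Consider a coordinate of $x$ of level at least $n+1$. It is not $s_0$, and the rows of $A$ that contain it have level at least $n$. The explicit quadratic terms of $h$ and the trigger derivatives contribute multiples of the coordinate itself, which is zero. Two roles remain.

- If it is the input or the first port of a hub, all arguments of that hub have level at least $n$. They vanish, and so does the gradient of the hub.
- If it is a later port, its trigger has level at least $n$. Both the port and the trigger vanish, so the derivative is zero by Lemma 7(4). ∎

**Lemma 10 (Slow decay).** *For $\beta_0,\beta_1>0$, let*

$$q(s)=\frac{\beta_1}2\sum_{j=1}^J(s_{j-1}-s_j)^2+\frac{\beta_0}2\sum_{j=0}^Js_j^2-\sigma s_0 .$$

*If $s_J=0$, then $q(s)-\min q\ge e^{-2J\sqrt{\beta_0/\beta_1}}\,(q(0)-\min q)$.*

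*Proof.* Let $M$ be the inverse of the Hessian of $q$. Solving the three-term recurrence shows that $M_{j0}$ is proportional to $\cosh(\theta(J+\frac12-j))$, where $2\beta_1(\cosh\theta-1)=\beta_0$. Thus $\theta\le\sqrt{\beta_0/\beta_1}$ and $M_{J0}\ge e^{-\theta J}M_{00}$.

We have $q(0)-\min q=\sigma^2M_{00}/2$. The minimum of $q-\min q$ subject to $s_J=0$ is $\sigma^2M_{J0}^2/(2M_{JJ})$. By symmetry $M_{JJ}=M_{00}$, and the claim follows. ∎

**Lemma 11 (Reduction to the chain).** *Let $\Psi(x)=Q(x)-\sigma s_0+\frac{k^2}2|Ax|^2$. Then $\min(\Psi+E)=\min\Psi$. Minimizing $\Psi$ over all site coordinates gives the function $q$ of Lemma 10, with $\beta_0=1/k$ and $\beta_1\ge1/5$.*

*Proof.* The function $\Psi+E$ is coercive, so it has a minimizer $x$. There $\nabla h_y(x)=0$ for $y=k^2Ax$, and Lemma 8 gives $E(x)=0$. Since $E\ge0$, also $\nabla E(x)=0$. Hence $x$ minimizes $\Psi$.

Now fix the coordinate $u_0$ of a site and minimize $\Psi$ over its other coordinates. The terms belonging to that site become $\zeta u_0^2/2$, with the same $\zeta$ for every site. By Cauchy–Schwarz, the rows of $A$ contribute at least

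$$\frac k{2(k+1)}(u_0-u_{k+1})^2\ge\frac14(u_0-u_{k+1})^2 .$$

Together with the term $u_{k+1}^2/2$, this gives $\zeta\ge1/3$.

Finally, minimize over the $W$ coordinates $u_0$ of block $j$. The result is $\frac{\beta_1}2(s_{j-1}-s_j)^2$, where

$$\beta_1=\Big(1+\sum_{t\le W}\alpha_t^2/\zeta\Big)^{-1}\ge1/5 .\qquad∎$$

### B.5 Proof of Theorem 2

Set

$$k=\lfloor K\rfloor,\qquad W=\Big\lfloor\frac{\kappa}{C_0L_0k}\Big\rfloor,\qquad a=\frac L{L_0},\qquad b=k\sqrt{a\mu_\lambda}.$$

Assume first that $W\ge1$, and take $J=\lceil T/(Wk)\rceil$.

*The instance.* Let $A$ have $m_0$ rows and $d_0$ columns. Put $N=m_0+T+1$ and $d=d_0+T+1$. Take $U\in\mathbb R^{d\times d_0}$ and $V\in\mathbb R^{N\times m_0}$ with orthonormal columns and $V^\top\mathbf 1=0$. With $x=U^\top w$, define

$$f_i(w)=a\big(h(x)-\sigma s_0\big)+b\,(VAx)_i .$$

Each $f_i$ is $L$-smooth, and $\delta=0$. The gradient dissimilarity is at most $2b\le K\sqrt{L\mu_\lambda}=G$. The mixture with weights $\lambda$ equals $a\,h_y(x)$ for $y=(b/a)V^\top\lambda$. By Lemma 8 it is PL with constant $a/(C_0kW)\ge\mu$. So Assumptions 1–3 hold.

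*The robust objective.* We have $\Phi(w)=a(h(x)-\sigma s_0)+P(x)$, where

$$P(x)=\max_{\lambda\in\Lambda}\Big\{b\langle\lambda,VAx\rangle-\frac{\mu_\lambda}2|\lambda-\mathbf 1/N|^2\Big\}.$$

The function $P$ is convex and satisfies $P(x)\le\frac{ak^2}2|Ax|^2$. Equality holds on the open set $\{b|Ax|<\mu_\lambda/N\}$, because there the unconstrained maximizer lies in $\Lambda$.

The ellipsoid $\{\Psi\le0\}$ scales linearly with $\sigma$. Fix $\sigma>0$ small enough that it lies in this open set. This choice does not depend on $U$ or $V$. The convex function $Q-\sigma s_0+P/a$ then equals $\Psi$ on a neighborhood of the ellipsoid, so it is positive outside the ellipsoid. Consequently

$$\min\{\Psi(x),0\}\le\Phi(w)/a\le\Psi(x)+E(x).$$

By Lemma 11, $\Phi^*=a\min\Psi<0=\Phi(0)$. By Lemmas 10 and 11, every $w$ with $s_J=0$ satisfies

$$\Phi(w)-\Phi^*\ge e^{-2J\sqrt{5/k}}\,\big(\Phi(0)-\Phi^*\big). \tag{10}$$

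*Choosing the rotations.* We use a resisting oracle [10, 2]. After query $n$ is made, choose the columns of $U$ and $V$ of level $n$. Make them orthogonal to the earlier columns and to all points queried so far, and make those of $V$ orthogonal to $\mathbf 1$. After the output is announced, choose the remaining columns in the same way, with those of $U$ also orthogonal to $\hat w$. The dimensions $d$ and $N$ leave room for these choices.

At query $n$, both $x$ and $y$ vanish at levels $\ge n$. By Lemma 9, the answer depends only on columns of level at most $n$, which have been chosen. So all answers agree with the final instance. The output vanishes at levels above $T$, and $s_J$ has level $1+JWk>T$. Hence (10) applies to $\hat w$.

Since $W\ge1$, we have $\kappa\ge K$ and $Wk^{3/2}=\Omega(\kappa\sqrt K)=\Omega(\mathcal R)$. Therefore

$$2J\sqrt{5/k}\le5+\frac{5T}{Wk^{3/2}}\le5+\frac{CT}{\mathcal R}.$$

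*The case $W=0$.* Here $\kappa=O(K)$, so $\mathcal R=O(\sqrt\kappa K)$, and the classical strongly convex chain [8, 22] suffices. Take $J=T$ and

$$x=(s_0,\dots,s_J),\qquad h=Q=\frac{L_0}{2\kappa}|s|^2,\qquad (Ax)_j=s_{j-1}-s_j .$$

Give $s_j$ level $j+1$ and row $j$ level $j$. The conclusion of Lemma 9 is immediate, and the instance defined above satisfies Assumptions 1–3. The function $\Psi$ equals $q$ with $\beta_0=L_0/\kappa$ and $\beta_1=k^2$. The same argument gives (10) with exponent $2T\sqrt{L_0/\kappa}/k\le CT/\mathcal R$. ∎
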